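# Pseudospectra Determine the Cost of Stochastic Hypergradient Estimation for Contractive and Symmetric Jacobians, up to Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

A hypergradient is obtained from a linear system $(I-A)v=c$, where $A$ is the Jacobian of the inner iteration. In stochastic problems, $A$ is accessible only through vector-Jacobian products (VJPs) with random samples. This paper asks how many VJPs a given Jacobian requires. We assume unbiased samples with variance at most $\sigma^2$, let the estimator know the pseudospectra of $A$, and take the worst case over noise distributions and dimensions.

Let $s(w)$ be the smallest singular value of $wI-(I-A)$. Let $\Gamma$ be the value at the origin of the subharmonic envelope of $\frac12\log(1+s(w)^2/\sigma^2)$. We prove that every estimator needs $\log(1/\epsilon)/\Gamma$ VJPs for accuracy $\epsilon$, however it mixes or reuses samples. If $A$ is nonexpansive or symmetric, a new iteration matches this bound up to logarithmic factors and an unavoidable statistical term. For all other Jacobians with $I-A$ invertible, our upper bound has $\Gamma^{-2}$ in place of $\Gamma^{-1}$.

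The result yields accelerated rates for non-normal sectorial Jacobians. It also shows that statistically negligible noise can raise the cost from polylogarithmic to polynomial in the condition number, and can make a well-conditioned problem with a nilpotent Jacobian exponentially hard.

## 1 Introduction

Hyperparameter optimization, meta learning, and influence estimation all differentiate an outer-cost $f$ through a fixed point $x(\lambda)=\varphi(x(\lambda),\lambda)$ (Pedregosa, 2016; Koh & Liang, 2017). Implicit differentiation gives

$$\mathrm d_\lambda f=\partial_\lambda\varphi\,v^*+\partial_\lambda f,\qquad v^*=(I-A)^{-1}c,\qquad A=\partial_x\varphi,\quad c=\partial_xf .$$

The expensive step is the computation of $v^*$. With minibatches, one can multiply a vector only by a random sample $\hat A$ of $A$.

Existing estimators arrange these samples in different ways. The stochastic fixed-point method (Grazzi et al., 2021) and stochastic recurrent backpropagation (Ji et al., 2021) use different sequences of samples for each power of $A$. Terashita & Hara (2025) mix the two, spending two VJPs per sample to average over many sequences. Their work raises a basic question: **for a given Jacobian and a given number of VJPs, how accurate can any arrangement of the samples be?**

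Two parts of the answer are understood. Without noise, the cost is governed by polynomial approximation. With very many samples, it is governed by a statistical term of order $\epsilon^{-2}$. One might expect the total cost to be the sum of the two. We show that it can be far larger, and we identify the quantity that controls it.

Write $H=I-A$, and let $s(w)$ be the smallest singular value of $wI-H$ for $w\in\mathbb C$. The sublevel sets of $s$ are the pseudospectra of $H$. For a noise level $\sigma>0$, define

$$Q(w)=\frac12\log\Big(1+\frac{s(w)^2}{\sigma^2}\Big),\qquad \Gamma=\sup\{g(0):\ g\text{ subharmonic on }\mathbb C,\ g\le Q\}.\tag{1}$$

Our results concern unbiased samples with bounded variance, estimators that know $s$, and the worst case over noise distributions and dimensions. In this setting, the contributions are the following:

- We prove that every adaptive randomized estimator needs $\log(1/\epsilon)/\Gamma$ VJPs. This holds for every invertible $H$, and the constant $1$ is sharp.
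- We propose the lemniscate iteration, which uses each sample once. It matches the lower bounds up to logarithms for every nonexpansive or symmetric Jacobian. On these classes, mixing or reusing samples can therefore gain only logarithmic factors.
- For the remaining Jacobians, we prove an upper bound with $\Gamma^{-2}$ in place of $\Gamma^{-1}$. Thus $\Gamma$ determines the cost up to a square without any contraction assumption.
- We bound $\Gamma$ in three examples, obtaining an accelerated rate and two separations between exact and noisy VJPs.

## 2 Related Work

Analyses of stochastic hypergradient estimation describe the Jacobian by a contraction factor or a condition number (Grazzi et al., 2021; Ji et al., 2021; Arbel & Mairal, 2022; Terashita & Hara, 2025). The statistical term can be attained by averaging or by recentering with growing batches (Polyak & Juditsky, 1992; Frostig et al., 2015; Jiang & Pananjady, 2026). Our outer loop is this standard recentering. Acceleration under multiplicative noise is known for least squares and for convex and monotone problem classes (Jain et al., 2018; Kotsalis et al., 2022; Ilandarideva et al., 2023). Kelner et al. (2022) exploit spectra with several scales.

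The closest algorithmic work is that of Yarotsky (2025), building on Yarotsky & Velikanov (2024). It identifies stationary stochastic gradient methods for positive definite problems with contours in the complex plane, and expresses their noise amplification by Parseval's identity. We use this idea. Our contours may have many components, which leads to periodic methods with varying batch sizes, and our matrices may be non-normal. Orthogonal expansions on systems of curves go back to Widom (1969).

For exact products, potential theory and pseudospectra give classical bounds for Krylov methods (Nachtigal et al., 1992; Driscoll et al., 1998). Greenbaum (1989) showed that rounding errors act like a widening of the spectrum. Envelopes such as (1) are the extremal functions of weighted potential theory (Saff & Totik, 1997). In the scalar case, $Q(0)$ is the second-moment control capacity of Ranade & Sahai (2019).

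Lower bounds against randomized algorithms with exact products were proved by Chewi et al. (2024), Dereziński et al. (2026), and Shamir (2026); see also Chen et al. (2026). We borrow the use of a hidden random rotation from this literature. To our knowledge, none of the works above characterizes the cost of noisy products for an individual, possibly non-normal, matrix under a variance bound alone.

## 3 Hypergradient Estimation with Stochastic Vector-Jacobian Products

### 3.1 Problem and Assumptions

As in the main analysis of Terashita & Hara (2025), the inner solution is given and we measure the error in $v^*=H^{-1}c$. We also allow $c$ to be sampled. Let $(\hat H,\hat c)$, with $\hat H=I-\hat A$, be i.i.d. unbiased samples of $(H,c)$, where $H$ is real and invertible.

**Assumption 1.** *For some $\sigma>0$ and $\tau\ge0$:*

(i) $\mathbb E\|(\hat H-H)u\|^2\le\sigma^2\|u\|^2$ *for every $u$.*

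(ii) $\mathbb E\|\hat Hv^*-\hat c\|^2\le\tau^2$.

(iii) $\|v^*\|\le1$.

When $c$ is known exactly, (ii) holds with $\tau=\sigma\|v^*\|$. The next condition is needed only for the sharper upper bound.

**Assumption 2.** *Either $H+H^\top\succeq0$ or $H=H^\top$.*

The first alternative holds whenever $\|A\|\le1$. The second covers gradient steps on inner-problems whose Hessian may be indefinite.

### 3.2 Estimators and Their Cost

In one query, an estimator chooses a vector $u$, a scalar $a$, and a sample, which may be fresh or previously used. It receives $\hat Hu-a\hat c$. We count this as one VJP. Memory, randomness, and other computation are unrestricted. All estimators in Section 1 fit this model.

Fix a reference matrix $H$ with function $s$. Let $\mathcal P(H,\sigma,\tau)$ consist of all problems, in any dimension, that satisfy Assumption 1 and whose mean $H'$ obeys

$$\sigma_{\min}(wI-H')\ge s(w)\qquad\text{for all }w\in\mathbb C .$$

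In other words, the pseudospectra of $H'$ lie in those of $H$. Let $M^*(\epsilon)$ be the least number of VJPs with which one estimator achieves $\|\hat v-v^*\|\le\epsilon$ with probability at least $2/3$ on every problem in this class.

We write

$$\mu=s(0),\qquad\kappa=\|H\|/\mu,\qquad L=\log\big(e+\kappa+\|H\|/\sigma+1/\Gamma\big).$$

Here $\Gamma>0$, because a small multiple of $\log^+|2\det(wI-H)/\det H|$ lies below $Q$. Since $\Gamma\le Q(0)$, we also have

$$\frac{\sigma^2}{\mu^2}\le\frac1{2\Gamma},\qquad \Gamma\le L.\tag{2}$$

The letters $C$ and $c_*$ denote positive absolute constants that may change from line to line.

## 4 Near-Optimal Estimation by Lemniscate Iteration

Section 4.1 states the main result. Section 4.2 describes the estimator, and Section 4.3 gives the lower bound. Proofs are in the appendices.

### 4.1 Main Result

**Theorem 4.1** (Cost of stochastic hypergradient estimation). *For every invertible $H$, $\sigma>0$, $\tau\ge0$, and $\epsilon\in(0,1/2]$,*

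$$\max\Big\{\frac{\log(1/\epsilon)}{\Gamma},\ \frac{\tau^2}{36\mu^2\epsilon^2}\Big\}\ \le\ M^*(\epsilon)\ \le\ C\Big(\Lambda\log\frac1\epsilon+\frac{\tau^2}{\mu^2\epsilon^2}\Big),$$

*where*

$$\Lambda=\begin{cases}L^8/\Gamma&\text{if }H\text{ satisfies Assumption 2},\\ L^3/\Gamma^2&\text{otherwise.}\end{cases}$$

The upper bound uses each sample once. The lower bound uses only rotated direct sums of copies of $H$ itself. Under Assumption 2, knowing $H$ completely up to rotation and multiplicity is therefore worth only logarithmic factors more than knowing its pseudospectra.

### 4.2 Lemniscate Iteration

Call a real polynomial $p$ *admissible* if $|p(0)|\ge2$, $|p|<1$ on the spectrum of $H$, and no critical value of $p$ has modulus one. Let $k=\deg p$. The lemniscate $\{|p|=1\}$ carries a measure $\omega$ of total mass $k$, defined by

$$\int F\,\mathrm d\omega=\frac1{2\pi}\int_0^{2\pi}\sum_{w:\,p(w)=e^{i\vartheta}}F(w)\,\mathrm d\vartheta .$$

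Set

$$N(w)=\frac{\sigma^2}{s(w)^2},\qquad \operatorname{cost}(p)=\int(1+N)\,\mathrm d\omega .$$

Each root is charged one VJP, plus the statistical cost of solving the system shifted to that root.

Order the functions $e_{jk+i}=p^jw^i$, for $j\in\mathbb Z$ and $0\le i<k$, by their index. Orthonormalizing them in $L^2(\omega)$ gives a basis $(\psi_t)_{t\in\mathbb Z}$, constructed in Appendix A.1. Define real coefficients and batch sizes by

$$w\psi_t=\sum_{l\le t+1}h_{tl}\psi_l,\qquad a_t=\psi_t(0),\qquad \nu_t=\int N|\psi_t|^2\mathrm d\omega,\qquad n_t=\lceil100\,\nu_t\rceil .$$

The lemniscate iteration with $J$ periods is

$$\begin{aligned}
&u_0=0\\
&\text{For }t=0,\dots,Jk-2:\\
&\quad\left|\ \begin{aligned}\bar y_t&=\text{average of }\hat Hu_t-a_t\hat c\text{ over }n_t\text{ fresh samples}\\ u_{t+1}&=\Big(\bar y_t-\sum_{l=0}^th_{tl}u_l\Big)\Big/h_{t,t+1}\end{aligned}\right.\\
&\hat v=\sum_{t=0}^{Jk-1}a_tu_t\Big/\sum_{t=0}^{Jk-1}a_t^2 .
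\end{aligned}\tag{3}$$

**Remark 1.** *If $p(w)=(w_0-w)/r$, then $\psi_t=p^t$, and $u_t/a_t$ is the minibatch stochastic Krasnosel'skiĭ–Mann (KM) iteration with stepsize $1/w_0$. Higher degrees let the contour follow the pseudospectra and split into several components.*

**Theorem 4.2** (Lemniscate iteration). *Let $p$ be admissible and $\chi=8+2\|H\|^2/\sigma^2$. Iteration (3) uses at most $100J\operatorname{cost}(p)$ VJPs. On every problem in $\mathcal P(H,\sigma,\tau)$, even without Assumption 1(iii),*

$$\big(\mathbb E\|\hat v-v^*\|^2\big)^{1/2}\le\frac{10}9\Big(2^{1-J}\sqrt{\chi\operatorname{cost}(p)}\,\|v^*\|+\frac{\tau}{10\sigma}\Big).$$

Recentering removes the non-decaying term. The main difficulty is to find a cheap polynomial, because (1) provides only a pointwise constraint while $\operatorname{cost}(p)$ adds contributions from the whole contour.

**Theorem 4.3** (Existence of a cheap polynomial). *For every invertible $H$, there is an admissible $p$ with $\operatorname{cost}(p)\le CL^2/\Gamma^2$. Under Assumption 2, there is one with $\operatorname{cost}(p)\le CL^7/\Gamma$.*

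The method stores its iterates, and its scalar coefficients are computed from $s$ and $\sigma$ beforehand. We bound neither the cost of this computation nor its numerical conditioning.

### 4.3 Lower Bound for All Estimators

**Theorem 4.4** (Lower bound). *Let $H$ be invertible, $\sigma>0$, and $\epsilon\in(0,1)$. Suppose that an estimator uses $M$ VJPs and achieves $\|\hat v-v^*\|\le\epsilon$ with probability bounded away from zero on $\mathcal P(H,\sigma,0)$. Then $M\ge\log(1/\epsilon)/\Gamma$.*

For $H=hI$, the function $Q$ is itself subharmonic, so $e^{-2\Gamma}=\sigma^2/(h^2+\sigma^2)$. When $\tau=0$, this is the mean-square contraction factor of the KM iteration with stepsize $h/(h^2+\sigma^2)$. The constant in Theorem 4.4 is therefore sharp.

The bound transfers to an exactly known right-hand side, at the price of a statistical term.

**Corollary 4.5** (Exact right-hand side). *Let $\epsilon<1/3$. Suppose that an estimator has error at most $\epsilon$ with probability at least $2/3$ on all problems in $\mathcal P(H,\sigma,\sigma)$ with $\hat c=c$. Then its number of VJPs is at least*

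$$\frac{\log(1/(3\epsilon))}{\Gamma}-\Big\lceil\frac{2\sigma^2}{\mu^2\epsilon^2}\Big\rceil .$$

The hard problems have large dimension and Gaussian noise. Their samples are neither symmetric nor individually contractive. These lower bounds therefore do not apply to subclasses that impose either property on every sample.

## 5 Examples

### 5.1 Acceleration without Symmetry

**Proposition 5.1.** *Suppose $\|H\|\le1$ and the numerical range of $H$ lies in $\mu_0+\{|\arg w|\le\phi\}$, where $\mu_0>0$ and $0\le\phi\le\pi/2$. Then*

$$\frac1\Gamma\le C\Big(\mu_0^{-\beta}+\frac{\sigma^2}{\mu_0^2}\log^2\frac4{\mu_0}\Big),\qquad\beta=\frac{\pi}{2\pi-2\phi}.$$

Assumption 2 holds here. The exponent $\beta$ moves from $1/2$ for Hessians to $1$ for general monotone problems. Acceleration thus survives both non-normality and noise, and the noise enters additively.

### 5.2 Negligible Noise Can Destroy Fast Krylov Convergence

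**Proposition 5.2.** *Let $n\ge2$. Let $H$ be diagonal, with $n$ equally spaced eigenvalues, endpoints included, in each interval $[2^{-j-1},2^{-j}]$, $0\le j<n$. Let $\sigma=\mu=2^{-n}$. Then $1/\Gamma\ge c_*\kappa^{c_*}$.*

Here $A$ is a symmetric contraction. With exact products, conjugate gradients terminates after $O(\log^2\kappa)$ steps. The statistical cost $\sigma^2/\mu^2$ equals one. Nevertheless, Corollary 4.5 shows that accuracy $1/4$ requires $\kappa^{\Omega(1)}$ noisy VJPs.

### 5.3 A Small Spectral Radius Is Not Enough

**Proposition 5.3.** *Let $S$ be the nilpotent shift on $\mathbb R^d$ and $H=\exp(4S)$. Then $\kappa\le e^8$, $A=I-H$ is nilpotent, and*

$$1/\Gamma\ge\sigma^2(4/\pi)^{2d}/(8e^8).$$

Without noise, the Neumann series is exact after $d$ terms. With noise as small as $\sigma=0.9^d$, every estimator needs $e^{\Omega(d)}$ VJPs on the corresponding class. The usual contraction assumption therefore cannot be replaced by a bound on the spectral radius, even for well-conditioned problems.

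## 6 Conclusion

We characterized the VJP cost of stochastic hypergradient estimation under a variance bound by one number, computed from the pseudospectra of the Jacobian. The characterization is tight up to logarithms for nonexpansive and symmetric Jacobians, and up to a square in general.

Three questions remain open: closing the gap outside Assumption 2, attaining the rate without knowing the pseudospectra, and attaining it with a constant number of stored vectors.

## A Theoretical Analysis of the Lemniscate Iteration

In this appendix, $H'$ is the mean of a problem in the class and $R(w)=(wI-H')^{-1}$. Then $\|R(w)\|\le1/s(w)$, and the spectrum of $H'$ lies in that of $H$.

### A.1 The Orthonormal Basis

Interpolation on each fiber $\{p=e^{i\vartheta}\}$ writes a function on the lemniscate uniquely as $\sum_{i<k}w^iF_i(p(w))$. The fibers consist of $k$ distinct points, so by compactness their Vandermonde matrices are uniformly invertible. Hence $(e_t)$ is a Riesz basis of $L^2(\omega)$.

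Let $V_t$ be the closed span of $\{e_l:l\le t\}$. Let $\psi_t$ be the unit vector in $V_t\ominus V_{t-1}$ whose coefficient on $e_t$ is positive. Then $(\psi_t)$ is an orthonormal basis.

Because $|p(0)|>1$, the values $e_l(0)$ are square summable as $l\to-\infty$. Evaluation at $0$ therefore extends continuously to each $V_t$, which defines $a_t$. The antiunitary map $F\mapsto\overline{F(\bar w)}$ fixes every $e_t$, and hence every $\psi_t$. Thus $a_t$ and $h_{tl}$ are real.

**Lemma A.1.** *The following hold.*

(i) $\psi_{t+k}=p\psi_t$, $a_{t+k}=p(0)a_t$, *and* $\sum_{t=0}^{k-1}|\psi_t|^2=1$ *almost everywhere.*

(ii) $w\psi_t\in V_{t+1}$, $h_{t,t+1}\ne0$, *and* $\sum_lh_{tl}a_l=0$. *Moreover,* $\alpha^2:=\sum_{t=0}^{k-1}a_t^2>0$.

(iii) *The entries of $R\psi_t$ lie in $V_{t-1}$.*

*Proof.* (i) Multiplication by $p$ is unitary and sends $e_t$ to $e_{t+k}$. This gives the first two identities. For $0\le t,l<k$, the function $\vartheta\mapsto\sum_{p(w)=e^{i\vartheta}}\psi_t(w)\overline{\psi_l(w)}$ has Fourier coefficients $\langle\psi_{t+jk},\psi_l\rangle$, so it equals $\delta_{tl}$. The $k\times k$ matrix of the values of $\psi_0,\dots,\psi_{k-1}$ on a fiber is therefore unitary. This gives the third identity.

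(ii) We have $we_t\in V_{t+1}$, with a nonzero coefficient on $e_{t+1}$. This gives the first two claims. The third is $(w\psi_t)(0)=0$. If $\alpha=0$, all $a_t$ would vanish, contradicting $e_0(0)=1$.

(iii) The spectral radius of $p(H')$ is below one. Hence, uniformly on the lemniscate,

$$R(w)=(wI-H')^{-1}\big(p(w)I-p(H')\big)\sum_{j\ge0}p(H')^jp(w)^{-j-1}.$$

The factor before the sum is a polynomial in $w$ of degree $k-1$, and $p^{-1}V_t=V_{t-k}$. □

### A.2 Proof of Theorem 4.2

By Lemma A.1(i), $\nu_t$ has period $k$ and $\sum_{t=0}^{k-1}\nu_t=\int N\,\mathrm d\omega$. This gives the number of VJPs.

(Error representation) Put $u_t=0$ for $t<0$ and $z_t=u_t-a_tv^*$. By Lemma A.1(ii) and (3),

$$\sum_lh_{tl}z_l-H'z_t=\xi_t .$$

For $t<0$, we have $\xi_t=a_tc$. For $t\ge0$, $\xi_t$ is the batch average of $(\hat H-H')z_t+a_t(\hat Hv^*-\hat c)$. The latter are martingale differences with

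$$\mathbb E\|\xi_t\|^2\le\mathbb E\big(\sigma\|z_t\|+\tau|a_t|\big)^2/n_t .$$

By Lemma A.1(iii), $R\psi_t=\sum_{l<t}G_{tl}\psi_l$, where $G_{tl}=\int R\psi_t\bar\psi_l\,\mathrm d\omega$. Multiplying by $wI-H'$ gives $\psi_tI=\sum_{l<t}G_{tl}(w\psi_lI-H'\psi_l)$. Apply the linear map $B\psi_l\mapsto Bz_l$, where $B$ is a matrix coefficient. It is continuous because $(z_l)_{l\le t}$ is square summable. We obtain

$$z_t=\sum_{l<t}G_{tl}\xi_l .$$

For a vector $y$ and a bounded function $\psi$, Parseval's identity gives

$$\sum_{t\in\mathbb Z}\Big\|\int Ry\,\psi_t\bar\psi\,\mathrm d\omega\Big\|^2=\int\|Ry\|^2|\psi|^2\mathrm d\omega.\tag{4}$$

(Initial error) The inputs with $l<0$ correspond to $y=c$ and $\psi=\sum_{l<0}a_l\psi_l$. Lemma A.1(i) and the Cauchy–Schwarz inequality give $|\psi|\le\alpha\sum_{j\ge1}|p(0)|^{-j}\le\alpha$. Moreover, $Rc=(wR-I)v^*$ and $|w|\le s(w)+\|H\|$, so

$$\|Rc\|\le\big(2+\|H\|/s(w)\big)\|v^*\|.$$

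By (4), these inputs contribute at most $E_0=\alpha^2\chi\operatorname{cost}(p)\|v^*\|^2$ to $\sum_t\mathbb E\|z_t\|^2$.

(Noise) For $l\ge0$, (4) gives $\sum_t\|G_{tl}\xi_l\|^2\le\nu_l\|\xi_l\|^2/\sigma^2$. Let $X^2=\sum_t\mathbb E\|z_t\|^2$ and $W^2=\sum_ta_t^2$, both over $0\le t<Jk$. Orthogonality of martingale differences and Minkowski's inequality yield

$$X^2\le E_0+\tfrac1{100}(X+W\tau/\sigma)^2 .$$

Hence $X\le\frac{10}9\big(\sqrt{E_0}+W\tau/(10\sigma)\big)$. Finally, $\hat v-v^*=\sum_ta_tz_t/W^2$ has root mean square at most $X/W$, and $W\ge2^{J-1}\alpha$. □

### A.3 Proof of the Upper Bound in Theorem 4.1

Take $p$ from Theorem 4.3. Choose $J\le CL$ such that $2^{1-J}\sqrt{\chi\operatorname{cost}(p)}\le1/8$. For an exactly known right-hand side $r$, Theorem 4.2 applies with $\tau=\sigma\|H'^{-1}r\|$. It gives a solver $\mathcal S$ that uses at most $C\Lambda$ VJPs and satisfies

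$$\mathbb E\|\mathcal S(r)-H'^{-1}r\|^2\le\|H'^{-1}r\|^2/16 .$$

Set $v_0=0$. Let $r_j$ be the average of $\hat c-\hat Hv_j$ over $m_j=\lceil40(\sigma^2+4^j\tau^2)/\mu^2\rceil$ fresh samples, and put $v_{j+1}=v_j+\mathcal S(r_j)$.

We claim that $\mathbb E\|v^*-v_j\|^2\le4^{-j}$. This holds for $j=0$. If it holds for $j$, then $\eta_j=H'^{-1}r_j-(v^*-v_j)$ is conditionally centered and

$$\mathbb E\|\eta_j\|^2\le\frac{2(\sigma^24^{-j}+\tau^2)}{\mu^2m_j}\le\frac{4^{-j}}{20}.$$

Therefore

$$\mathbb E\|v^*-v_{j+1}\|^2\le\Big(\frac{2\cdot1.05}{16}+\frac2{20}\Big)4^{-j}\le4^{-j-1}.$$

After $\lceil\log_2(2/\epsilon)\rceil$ rounds, Markov's inequality gives success probability at least $3/4$. Summing the costs and using (2) completes the proof. □

## B Construction of the Polynomial

This appendix proves Theorem 4.3. Scaling $H$ and $\sigma$ together, assume $\|H\|=1$, so $\mu\le1$. The function $s$ is $1$-Lipschitz, and it satisfies $s(\bar w)=s(w)$ and $s(w)\ge|w|-1$.

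Fix a continuous subharmonic $g_0$ with $0\le g_0\le Q$ and $g_0(0)\ge\Gamma/2$. It exists because $Q$ is Lipschitz: mollify a near-maximizer in (1), subtract a small constant, and take the positive part.

### B.1 From Subharmonic Functions to Polynomials

We use the following case of the $L^2$ extension theorem (Ohsawa & Takegoshi, 1987; Ohsawa, 1988). For every subharmonic $\Psi$ on $\mathbb C$ with $\Psi(0)>-\infty$, there is an entire function $F$ with $F(0)=1$ and

$$\int_{\mathbb C}|F|^2e^{-\Psi}(1+|w|^2)^{-2}\,\mathrm{dArea}\le Ce^{-\Psi(0)}.$$

**Lemma B.1.** *Let $U$ be continuous and subharmonic, with $U(0)\ge1/2$ and $U\le\mathfrak n\log|w|+O(1)$ at infinity. Let $\rho\in(0,1)$ and $K=C\log(e/\rho)$, with $C$ large enough. Then there is a real polynomial $p$ with $|p(0)|\ge2$, $\deg p\le K\mathfrak n+1$, and no critical value of modulus one, such that*

$$\log|p(w)|<K\max\{U^+(z):\ |z-w|\le\rho\text{ or }|z-\bar w|\le\rho\}\qquad(|w|\le16).\tag{5}$$

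*Proof.* Apply the extension theorem with $\Psi=2KU^+$. Integrability forces $F$ to be a polynomial of degree below $K\mathfrak n+1$. For $|w|\le16$, the sub-mean inequality for $|F|^2$ gives

$$|F(w)|\le C\rho^{-1}e^{-K/2}\exp\Big(K\max_{|z-w|\le\rho}U^+(z)\Big).$$

The prefactor is at most $1/4$ by the choice of $K$. Take $p(w)=t\big(F(w)+\overline{F(\bar w)}\big)$, where $t\in[1,2)$ avoids the finitely many values that produce a critical value of modulus one. □

### B.2 Arbitrary Jacobians

Take $U=2g_0/\Gamma-1/2$, so that $\mathfrak n=2/\Gamma$. If $U(z)>0$, then $Q(z)>\Gamma/4$, and hence $s(z)>\sigma\sqrt{\Gamma/2}$. Choose $\rho=e^{-CL}$ below half of this number, and let $p$ be given by Lemma B.1.

By (5), $|p(w)|\ge1$ and $|w|\le16$ imply $N(w)\le8/\Gamma$. In particular, $|p|<1$ on the spectrum, so $p$ is admissible. For $|w|>16$, (2) gives $N(w)\le\sigma^2\le1/\Gamma$. Since $\deg p\le CL/\Gamma$, we obtain $\operatorname{cost}(p)\le CL^2/\Gamma^2$.

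### B.3 Jacobians Satisfying Assumption 2

If $H+H^\top\succeq0$, then $s(w)\ge-\operatorname{Re}w$. If $H=H^\top$, the same inequality holds after rotating the plane by a right angle. The bounds on $U$ below involve only $|w|$ and $s(w)$, so we may construct $U$ in the rotated plane and rotate it back.

The plan is to move the contour away from the spectrum by a different amount at each scale. The more mass the contour has at a scale, the smaller $N$ will be there.

**Step 1: a harmonic majorant.** Let $\theta=c_0/L$, where the absolute constant $c_0\le1/10$ is fixed in Step 3. Define

$$Z=\{\mu/2\le|w|\le2,\ |\arg w|\le\pi/2+\theta\}.$$

The three lower bounds $\mu-|w|$, $|w|-1$, and $-\operatorname{Re}w$ on $s$ give

$$s(w)\ge c_*\theta\max(|w|,\mu)\qquad(w\notin Z).\tag{6}$$

Let $g_1=g_0$ on $Z$. Off $Z$, let $g_1$ be the harmonic function with these boundary values for which $g_1-\log|w|$ is bounded at infinity. The maximum principle gives $g_1\ge g_0$, so $g_1$ is subharmonic. The function $g=g_1/g_1(0)$ is positive and harmonic off $Z$. It satisfies

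$$g(0)=1,\qquad g\le\frac{s^2}{\Gamma\sigma^2}\ \text{ on }Z,\qquad g=\mathfrak m\log|w|+O(1)\ \text{ at infinity, with }\mathfrak m\le\frac2\Gamma .\tag{7}$$

**Step 2: control by the negative axis.** Write $b(r)=g(-r)$ for $r\in[\mu/4,32]$. The map $w\mapsto(-w)^{\pi/(\pi-2\theta)}$ sends the sector $|\arg(-w)|<\pi/2-\theta$, where $g$ is harmonic, onto a half-plane. Since $(128\kappa)^\theta\le C$, Harnack's inequality gives

$$b(r')\le Cb(r)\max\Big(\frac{r'}r,\frac r{r'}\Big),\qquad g(w)\le\frac C\theta\,b(|w|)\quad\text{if }|\arg(-w)|\le\frac\pi2-2\theta .\tag{8}$$

These constants do not depend on $c_0$. Harnack's inequality also shows that $g$ is comparable to $1$ on $|w|=\mu/4$ and to $b(32)$ on $|w|=32$. In particular, $b(r)\le Cr/\mu$. Comparing the means of $g$ on the circles of radii $4$ and $32$ gives $\mathfrak m\le Cb(32)\le C/\mu$.

We claim that

$$\max_{|w|\le r}g\le C\theta^{-2}b(r)\qquad(\mu/4\le r\le32).\tag{9}$$

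Consider the region $\mu/4\le|w|\le32$, $|\arg w|\le\pi/2+2\theta$. On it, use the harmonic function

$$B(w)=\operatorname{Re}\big[(w/r)^{\beta_0}+(w/r)^{-\beta_0}\big],\qquad\beta_0=\frac{\pi/2-\theta}{\pi/2+2\theta}.$$

It satisfies $B(w)\ge c_*\theta\max(|w|/r,r/|w|)$. By (8) and the bounds on the two circles, $g\le C\theta^{-2}b(r)B$ on the boundary of the region, and hence inside it. On $|w|=r$ we have $B\le2$, and (8) covers the rest of that circle. The maximum principle now proves (9).

Since $g(0)=1$, (9) also gives $b(r)\ge c_*\theta^2$. For $r<\mu/4$, set $b(r)=b(\mu/4)$.

**Step 3: damping at each scale.** Let $r_j=2^j\mu/4$ for those $j\ge0$ with $r_j\le32$, and put $b_j=b(r_j)$. There are at most $CL$ such indices. On the disc $D_j=\{|w+r_j|\le r_j/2\}$, Harnack's inequality gives $g\ge c_1b_j$ for an absolute $c_1>0$. Define

$$\ell_j(w)=\log\Big|\frac{r_j}{r_j+w}\Big|,\qquad 
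d_j=\begin{cases}\dfrac{2g}{c_1b_j}-1&\text{on }D_j,\\[2mm] \max\Big\{\ell_j,\ \dfrac{2g}{c_1b_j}-1\Big\}&\text{off }D_j.\end{cases}$$

On $\partial D_j$, we have $\ell_j=\log2<1\le2g/(c_1b_j)-1$. Hence $d_j$ is continuous and subharmonic. Also $d_j(0)\ge0$. Thus

$$U=g+\sum_jb_jd_j$$

is subharmonic, with $U(0)\ge1$ and $U\le CL\mathfrak m\log|w|+O(1)$ at infinity.

Let $w\in Z$ and $r_i\le|w|<r_{i+1}$. With $t=|w|/r_j$, we have $|1+w/r_j|^2\ge1+t^2-2\theta t$. Therefore $\ell_j(w)\le-1/5$ for $j\le i$, and $\ell_j(w)\le2\theta t$ for $j>i$. In the latter case, (8) gives $b_jt\le Cb_i$. Since $b_jd_j\le Cg+b_j\max(\ell_j,-1)$ off $D_j$,

$$U(w)\le CLg(w)-b_i/5+CL\theta\,b_i\le CLg(w)-b_i/10,$$

where we now fix $c_0$ small enough.

Consequently, if $w\in Z$ and $U(w)>0$, then (7) gives $s(w)^2\ge c_*\Gamma\sigma^2b(|w|)/L$. Off $Z$, we use (6), (2), and $b(r)\le C\max(r,\mu)/\mu$. In both cases,

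$$|w|\le32,\ U(w)>0\quad\Longrightarrow\quad s(w)\ge\frac{c_*\sigma\sqrt{\Gamma\,b(|w|)}}L .\tag{10}$$

We also need an upper bound on $U$. Off $D_j$, we have $\ell_j\le C\min(1,|w|/r_j)$. By (9), $b_j\le CL^2b(r)$ when $r_j\le r$. By (8), $b_jr/r_j\le Cb(r)$ when $r_j>r$. Hence

$$\max_{|w|\le r}U\le CL^3b(r)\qquad(\mu/4\le r\le32).\tag{11}$$

**Step 4: the cost.** Choose $\rho=e^{-CL}$ below $\mu/8$ and below half of the right-hand side of (10). This is possible because $b\ge c_*/L^2$. Apply Lemma B.1, with $K\le CL$. By (5), (8), and (10),

$$|w|\le16,\ |p(w)|\ge1\quad\Longrightarrow\quad N(w)\le\frac{CL^2}{\Gamma\,b(|w|)}.$$

In particular, $p$ is admissible.

The measure $\omega$ is the Riesz measure of $\log^+|p|=\frac1{2\pi}\int_0^{2\pi}\log|p-e^{i\vartheta}|\,\mathrm d\vartheta$. Jensen's formula, (5), and (11) give

$$\omega(|w|\le r)\le\frac1{\log2}\max_{|w|\le2r}\log^+|p|\le CL^4b(r)\qquad(\mu/4\le r\le8).$$

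The factors $b$ in the last two displays cancel. Thus the central disc and each of the $O(L)$ dyadic shells covering $|w|\le4$ contribute at most $CL^6/\Gamma$ to $\int N\,\mathrm d\omega$.

The degree satisfies $\deg p\le CL^2\mathfrak m+1\le CL^2\min(1/\Gamma,1/\mu)$. On $|w|>4$ we have $N\le\sigma^2$, so this region contributes at most $CL^2\sigma^2/\mu\le CL^2/\Gamma$. Altogether, $\operatorname{cost}(p)\le CL^7/\Gamma$. □

## C Proofs of the Lower Bounds

### C.1 The Hard Problems

Fix $M\ge1$, and let $H$ be $d\times d$. The functions $qe^{-MQ}$, for complex polynomials $q$ of degree at most $M$, are bounded on $\mathbb C$. Choose $w_0,\dots,w_M$ so that $|\det(w_i^je^{-MQ(w_i)})_{i,j}|$ is at least half of its supremum. Cramer's rule gives

$$\sup_{\mathbb C}|q|e^{-MQ}\le2\sum_{i=0}^M|q(w_i)|e^{-MQ(w_i)}.\tag{12}$$

Choose unit vectors $\mathsf x_i,\mathsf y_i\in\mathbb C^d$ with $(H-w_iI)\mathsf x_i=s(w_i)\mathsf y_i$.

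We work in $\bigoplus_{i=0}^M\mathbb C^{d\times m}$, viewed as a real Euclidean space. The mean matrix acts by left multiplication with $H$, so it is a direct sum of copies of $H$. A *Gaussian row* has $m$ independent $\mathcal{CN}(0,1/m)$ entries. In block $i$, define the following:

- The solution is $v^*=\lambda_0\mathsf x_i\zeta_0$, where $\zeta_0$ is a Gaussian row and $\lambda_0^2=1/(2M+2)$.
- A sample acts by $\hat Hu=Hu+\sigma\mathsf y_i(G\operatorname{vec}u)^\top$, where $G$ is $m\times dm$ with independent $\mathcal{CN}(0,1/m)$ entries.

All these variables are independent across blocks, and the matrices $G$ are independent across samples. Put $\hat c=\hat Hv^*$. Finally, rotate the whole problem by a Haar orthogonal matrix $O$.

As $m\to\infty$, we have $\|v^*\|^2\to1/2$ in probability. The resulting problem therefore belongs to $\mathcal P(H,\sigma,0)$ with probability tending to one.

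**Lemma C.1.** *For every estimator with $M$ queries, with probability tending to one as $m\to\infty$,*

$$\|\hat v-v^*\|\ge\frac{e^{-\Gamma M}}{6(M+1)^{3/2}} .$$

*Proof.* Fix the estimator's random seed, and describe all vectors in the unrotated frame. Query $t$ returns $y_t=\hat Hz_t$, where $z_t=u_t-a_tv^*$ and $\hat H$ is the chosen sample.

(Reduction to linear combinations) Condition on $v^*$ and on the past vectors $u_l,y_l$ in both frames. Then $O$ is uniform among the orthogonal maps that match these past vectors. It is independent of the matrices $G$, and each $G$ is Gaussian conditioned on its values at its earlier queries. This follows by induction, since each newly revealed vector constrains either $O$ alone or the matrices $G$ alone.

Consequently, the component of $u_t$ orthogonal to the past vectors has a uniformly random direction in their orthogonal complement. We may realize it as a multiple of the projection of a fresh Gaussian vector $\gamma_t$, all of whose rows are Gaussian rows. The same applies to $\hat v$. Hence there are real, possibly random, coefficients such that

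$$z_t=-a_tv^*+\sum_{l<t}B_{tl}y_l+\gamma'_t,\qquad v^*-\hat v=v^*+\sum_{l\le M}B_{M+1,l}y_l+\gamma'_{M+1},$$

where $\gamma_t'\in\operatorname{span}(\gamma_1,\dots,\gamma_t)$. Define polynomials by

$$P_t(w)=-a_t+\sum_{l<t}B_{tl}\,wP_l(w),\qquad q(w)=1+\sum_{l\le M}B_{M+1,l}\,wP_l(w).$$

Then $q(0)=1$ and $\deg q\le M$. The polynomial $q$ is common to all blocks.

(Reused samples) Fix a block and drop its index, writing $w$, $s$, $\mathsf x$, $\mathsf y$. Within this block, apply complex Gram–Schmidt orthogonalization to the queries made to each sample. This gives

$$z_t=\sum_{l\le t}\Theta_{tl}\tilde z_l,\qquad y_t=Hz_t+\sigma\mathsf y\sum_{l\le t}\Theta_{tl}\zeta_l .$$

Here $\tilde z_l$ is a combination of $z_1,\dots,z_l$ of norm one or zero. In the first case, $\zeta_l=(G\operatorname{vec}\tilde z_l)^\top$ is a fresh Gaussian row. In the second, take a fresh dummy row $\zeta_l$ and set $\Theta_{tl}=0$ for all $t$.

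Stack $\zeta_0,\dots,\zeta_M$ and the rows of this block of $\gamma_1,\dots,\gamma_{M+1}$ into a matrix $Y$. It has a fixed number of independent Gaussian rows. Let $\delta=1/(M+1)$. With probability tending to one, $YY^*\succeq(1-\delta)I$ in every block. We work on this event.

Each of the vectors above has, in this block, a unique representation $XY$. For any column vector $\eta$,

$$\|X\eta\|\le\|\eta\|\,\|XY\|_F/\sqrt{1-\delta}.\tag{13}$$

(Noise that imitates an eigenvalue) Define $\operatorname{ev}(XY)=X\eta$. This map is linear and commutes with $H$. Set the entries of $\eta$ for the rows of the $\gamma_t$ to zero, and set $\eta_0=1/\lambda_0$, so that $\operatorname{ev}(v^*)=\mathsf x$. We choose $\eta_1,\dots,\eta_M$ successively so that

$$\operatorname{ev}(z_t)=P_t(w)\mathsf x,\qquad\operatorname{ev}(y_t)=wP_t(w)\mathsf x .$$

Suppose both identities hold before time $t$. The first then holds at time $t$ by the definition of $P_t$. Thus $\operatorname{ev}(\tilde z_t)=\alpha_t\mathsf x$ for some scalar $\alpha_t$. Since $\tilde z_t$ does not involve $\zeta_t,\dots,\zeta_M$, (13) gives

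$$|\alpha_t|^2\le\frac1{1-\delta}\sum_{l<t}|\eta_l|^2 .$$

Set $\eta_t=-s\alpha_t/\sigma$. Linearity gives $\sum_{l\le t}\Theta_{tl}\alpha_l=P_t(w)$, and therefore

$$\operatorname{ev}(y_t)=P_t(w)(H\mathsf x-s\mathsf y)=wP_t(w)\mathsf x .$$

This completes the induction.

Each step multiplies $\sum_l|\eta_l|^2$ by at most $(1+s^2/\sigma^2)/(1-\delta)$. Also $\operatorname{ev}(v^*-\hat v)=q(w)\mathsf x$. Using (13) and $(1-\delta)^{-M-1}\le4$, we obtain, for every $i$,

$$|q(w_i)|\le2\lambda_0^{-1}e^{MQ(w_i)}\|\hat v-v^*\| .$$

(Conclusion) By (12), $D:=\sup|q|e^{-MQ}\le6(M+1)^{3/2}\|\hat v-v^*\|$. The function $M^{-1}\log(|q|/D)$ is subharmonic and lies below $Q$. Its value at $0$ is therefore at most $\Gamma$, which means that $D\ge e^{-\Gamma M}$. □

### C.2 Proof of Theorem 4.4

Suppose the estimator succeeds with probability at least $\delta_0>0$ on the whole class. After a successful run with output $\hat v$, the samples $(\hat H,(\hat c-\hat H\hat v)/\epsilon)$ define another problem in $\mathcal P(H,\sigma,0)$. Its solution is $(v^*-\hat v)/\epsilon$, and each query to it costs one original query.

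Repeating $J$ times with fresh samples gives error at most $\epsilon^J$ with probability at least $\delta_0^J$, using $JM$ queries. Applying Lemma C.1 with budget $JM+1$ gives

$$\epsilon^J\ge\frac{e^{-\Gamma(JM+1)}}{6(JM+2)^{3/2}} .$$

Take logarithms, divide by $J$, and let $J\to\infty$. □

### C.3 Proof of Corollary 4.5

Consider a problem in $\mathcal P(H,\sigma,0)$ with mean $H'$. Average $\lceil2\sigma^2/(\mu\epsilon)^2\rceil$ samples of $\hat c=\hat Hv^*$ to obtain $\bar c$. With probability at least $1/2$, we have $\|H'^{-1}\bar c-v^*\|\le\epsilon$.

Run the given estimator on the exact right-hand side $\bar c/2$, using fresh samples, and double its output. The total error is at most $3\epsilon$ with probability at least $1/3$. Theorem 4.4 now applies. □

### C.4 Proof of the Lower Bound in Theorem 4.1

The first term is Theorem 4.4, since $\mathcal P(H,\sigma,0)\subseteq\mathcal P(H,\sigma,\tau)$.

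For the second, assume $\tau>0$ and take a unit vector $\mathsf x$ with $\|H\mathsf x\|=\mu$. Consider the two problems

$$v^*=\pm2\epsilon\mathsf x,\qquad\hat H=H,\qquad\hat c=Hv^*+\tau\zeta H\mathsf x/\mu,\qquad\zeta\sim\mathcal N(0,1).$$

A successful estimator distinguishes them with probability at least $2/3$, so the total variation distance between its observations is at least $1/3$. The Kullback–Leibler divergence of $M$ samples is $8M\epsilon^2\mu^2/\tau^2$. By Pinsker's inequality it is at least $2/9$, which gives $M\ge\tau^2/(36\mu^2\epsilon^2)$. □

## D Proofs for the Examples

### D.1 Proof of Proposition 5.1

Let $\theta=1/(2\log(4/\mu_0))$ and $\beta'=\pi/(2(\pi-\phi-\theta))\le2$. Define

$$u(w)=\operatorname{Re}\big(1/2-w/\mu_0\big)^{\beta'}\quad\text{where }|\arg(\mu_0/2-w)|<\pi-\phi-\theta,$$

and $u=0$ elsewhere. This function is subharmonic, with $u(0)\ge1/4$. On $|w|\le4$, it is less than $B=C\mu_0^{-\beta}$.

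The value $s(w)$ is at least the distance from $w$ to the numerical range. Hence, wherever $u>0$,

$$s(w)\ge c_*\theta(|w|+\mu_0),\qquad u(w)\le(1+|w|/\mu_0)^2 .$$

Define $u_1=\max\{u,B\log_2(|w|/2)\}$ for $|w|\le4$, and $u_1=B\log_2(|w|/2)$ otherwise. It is subharmonic. Put $t=c_*\min(1/B,\theta^2\mu_0^2/\sigma^2)$, with $c_*$ small.

Since $Q\ge\frac14\min(1,s^2/\sigma^2)$, we have $tu\le Q$ on $|w|\le4$. For $|w|\ge2$,

$$Q(w)\ge\tfrac12\min(1,\sigma^{-2})\log(1+|w|^2/4)\ge tB\log_2(|w|/2).$$

Therefore $tu_1\le Q$, and $\Gamma\ge t/4$. □

### D.2 Proof of Proposition 5.2

Let $g\le Q$ be subharmonic. The function $u=(g-\mu^2/2)^+$ vanishes on the discs of radius $\mu^2$ around the eigenvalues. Put $B_j=\max_{|w|\le2^{-j}}u$, so that $B_{-1}\le Cn$.

For $r=2^{-j}$ with $0\le j<n$, define

$$V(w)=\sum_x\log\Big|\frac{4r^2-xw}{2r(w-x)}\Big|,$$

where the sum runs over the $n$ equally spaced eigenvalues in $[r/2,r]$. Then $V=0$ on $|w|=2r$, and $V\ge n\log(5/4)$ on $|w|\le r$. On the part of $|w|\le2r$ outside the small discs, ordering the eigenvalues by their distance from $w$ gives

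$$V\le\log(3r/\mu^2)+\sum_{l=1}^{n-1}\log(12n/l)\le C_1n .$$

The maximum principle yields $u\le B_{j-1}(1-V/(C_1n))$ there. Hence $B_j\le(1-c_*)B_{j-1}$, and

$$g(0)\le\mu^2/2+Cn(1-c_*)^n\le C\kappa^{-c_*}.\qquad\square$$

### D.3 Proof of Proposition 5.3

Both $\|H\|$ and $\|H^{-1}\|$ are at most $e^4$, and $I-H$ is strictly triangular. Write a point of the unit circle as $w=e^{4z}$ with $|z|\le\pi/4$.

For the upper shift, the vector $x=(1,z,\dots,z^{d-1})^\top$ satisfies $\|x\|\ge1$ and $\|(S-zI)x\|=|z|^d$. The identity

$$e^{4S}-e^{4z}I=4\int_0^1e^{4tS}e^{4(1-t)z}\,\mathrm dt\;(S-zI)$$

then gives $s(w)\le4e^4(\pi/4)^d$. By the maximum principle,

$$\Gamma\le\max_{|w|=1}Q\le8e^8(\pi/4)^{2d}/\sigma^2.\qquad\square$$
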